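\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ix}{\mathcal{I}_x}
\newcommand{\Iy}{\mathcal{I}_y}
\newcommand{\Cat}{\mathsf{C}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Limits of Flow-Based Time Series Generation:\\A Sharp Area Law for Polynomial Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long, Song and Yang obtain guarantees for flow-based time series generation by regularizing the flow with orthogonal polynomials. Their flow is driven by the matrix that evaluates the basis at the missing times. We determine how many directions this matrix can carry. For a basis orthonormal on the observed part of the series, the answer is an \emph{area law}: it is set by the number $b$ of boundaries between observed and missing times, whatever the order, the window, the horizon and the weights. We prove the following.
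\begin{itemize}
\item The rank at relative tolerance $\epsilon$ is at most $b\,(\frac{\pi}{8\Cat}\log\frac1\epsilon+O(\log\log\frac1\epsilon))$, where $\Cat$ is Catalan's constant. The constant is optimal for every $b$. Displacement-rank bounds lose a factor logarithmic in the horizon.
\item For a forecast of $N_y$ steps, the least possible condition number is $18^{N_y}$ for weights on the sample times and $(2e^2)^{N_y}$ for weights in continuous time, up to polynomial factors.
\item As a result, $T$ gradient steps of the sampler remove at most about $\frac{b\pi}{16\Cat}\log T$ of the $N_y$ units of initial noise, and this is attained. We also obtain lower bounds on the accuracy required of the velocity model and on the generalization error.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusion models \cite{hja20} and flow matching \cite{lcb23} generate data by moving Gaussian noise along a learned vector field. They are now widely used for time series, both to forecast the future \cite{rssv21} and to impute missing values \cite{tsse21}. In the same area, orthogonal polynomials are a standard way to summarize the history of a signal \cite{gde20}.

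Long, Song and Yang \cite{lsy25} combine the two ideas. They fix an orthogonal polynomial basis $P$ on a window of $N$ times and let $G$ consist of its rows at the $N_y$ missing times. The drift of their flow is a multiple of $GG^\top(x-y)$, where $y$ is the target. They argue that a Transformer can approximate this field, that the associated least-squares predictor generalizes, and that sampling is a gradient descent whose gradient becomes small in polynomially many steps. The order of the basis and its orthogonality measure are left free.

These guarantees would be much stronger if a small gradient, or a small error in the field, meant that the sample was close to the target. This depends on the singular values of $G$, and one may hope that a good order and a good measure keep them comparable. The best general restriction we know comes from Beckermann and Townsend \cite{bt17}. For forecasting with a basis orthonormal on the past, it gives
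\begin{align}\label{eq:bt}
s_{k+1}(G)\le 4\exp\Big(-\frac{\pi^2k}{\log(16N_y)}\Big)\,s_1(G),
\end{align}
which allows more and more useful directions as the horizon grows.

We show that the horizon does not help, and we find the exact limits. Let $\Cat=0.91596\ldots$ be Catalan's constant and put $\gamma:=8\Cat/\pi=2.3324\ldots$. Our results have three parts.
\begin{itemize}
\item {\it Area law.} Lemma~\ref{lem:end} replaces the factor in \eqref{eq:bt} by $4\sqrt{2k+1}\,e^{-\gamma k}$. For example, a least-squares polynomial forecaster has numerical rank at most $17$ in double precision, at every order, window and horizon. Theorem~\ref{thm:area} covers all masks and all bases. Theorem~\ref{thm:sharp} shows that $\gamma$ is optimal for every number of boundaries.
\item {\it The whole horizon.} Theorem~\ref{thm:horizon} finds the least condition number of $G$, over all orders and all measures on the past, up to a polynomial factor.
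\item {\it Consequences for the flow.} Theorems~\ref{thm:app}, \ref{thm:gen} and~\ref{thm:eff} give lower bounds for approximation, generalization and efficiency. Even in the best basis orthonormal on the past, each further forecast direction asymptotically multiplies the number of gradient steps by $e^{2\gamma}\approx106$.
\end{itemize}
We use the definitions of \cite{lsy25}, but none of its theorems.

\paragraph{Roadmap.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preli} fixes the setting. Section~\ref{sec:area} states the main theorems. Sections~\ref{sec:app}, \ref{sec:gen} and~\ref{sec:eff} apply them to the flow. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Related Work}\label{sec:related}

{\bf Singular Values of Structured Matrices.}
Gautschi \cite{gau83} studied the conditioning of Vandermonde-like matrices built from orthogonal polynomials. Beckermann \cite{bec00} studied the best conditioning of real Vandermonde, Krylov and positive definite Hankel matrices. Catalan's constant appears there, and also in the work of Shah and Urschel on Fourier submatrices \cite{su26}. The closest result to ours is \cite{bt17}, which uses Zolotarev numbers to bound the singular values of $X$ when $AX-XB$ has low rank. The three-term recurrence gives such a relation for $G$, with $A$ the diagonal matrix of missing times and $B$ the Jacobi matrix, and \eqref{eq:bt} follows. Gomez, Huber and Mayeli \cite{ghm26} control the displacement rank by a count of boundary points for multiband prolate matrices. Displacement structure alone cannot remove the logarithm in \eqref{eq:bt}. Hilbert matrices have the same structure, and their numerical rank is unbounded because the Hilbert operator is not compact \cite{mag50}.

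{\bf Polynomial Extrapolation.}
The amplification of noise is studied for least squares in \cite{dt19} and for optimal designs in \cite{blo19}. Sharp $L^2$ Remez inequalities appear in \cite{as26}. These works concern how large a polynomial can be off the observed set, while we compare the largest singular value with all the others. Several of our tools are classical. The companion polynomials below are the numerators of Chebyshev--Markov rational functions, and moving roots is a standard device for polynomial inequalities; see \cite{be95}. Bounding a width by prescribing zeros is in the spirit of Fisher and Micchelli \cite{fm80}. Extremal problems on a grid lead to the constrained equilibrium measures of Rakhmanov \cite{rak96}; see also \cite{kui23}.

{\bf Limitations of Flow Matching.}
Lim, Lin, Mahoney and Erichson \cite{llme26} ask whether flow matching on sequences only replays its training data. Zhou \cite{zho26} shows that small velocity errors need not imply convergence in Wasserstein distance. Our obstruction comes from the regularizer, and it is present even when the velocity is exact.

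\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notation} lists notation. Section~\ref{sec:masks} defines masks and bases, and Section~\ref{sec:sampler} defines the sampler.

\subsection{Notations}\label{sec:notation}

Let $[n]:=\{1,\dots,n\}$. We write $\cP_k$ for the real polynomials of degree at most $k$, and $\mathsf T_k$ for the Chebyshev polynomial. For a finite set $S$, put $\|p\|_S^2:=\sum_{s\in S}p(s)^2$. For a measure $\mu$, put $\|p\|_\mu^2:=\int p^2\,\d\mu$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, continued by zeros. We write $\|A\|=s_1(A)$, and $\kappa(A)$ is the condition number of a full-rank matrix. Unless we say otherwise, $c$, $C$, $C_0$, $C_1$ and the constants in $O(\cdot)$ are absolute. The symbol $m^{O(1)}$ denotes a factor between $m^{-C}$ and $m^C$.

For $\Lambda\ge1$, the \emph{effective dimension} of $A$ is
\begin{align*}
D(A,\Lambda):=\sum_i\min\Big\{1,\ \Lambda\,\frac{s_i(A)^2}{s_1(A)^2}\Big\}.
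\end{align*}
At most $D(A,\epsilon^{-2})$ singular values are $\epsilon\|A\|$ or larger. For $x\ge1$ and a sufficiently large $C_0$, put
\begin{align*}
\Phi_\pm(x):=\frac{\log x}{2\gamma}\pm C_0\log\log(x+3).
\end{align*}

\subsection{Problem Definition: Masks and Bases}\label{sec:masks}

As in \cite{lsy25}, the window $[N]$ is split into $N_x\ge1$ observed times $\Ix$ and $N_y\ge1$ missing times $\Iy$. The matrix $M(\mathcal I)$ selects the rows in $\mathcal I$. A series $f\in\R^N$ is a sampled signal plus independent $\mathcal N(0,v)$ noise. Its two parts are $f_x=M(\Ix)f$ and $f_y=M(\Iy)f$.

\begin{definition}[Boundaries]\label{def:mask}
A \emph{boundary} is a pair $\{\tau,\tau+1\}\subset[N]$ with exactly one element in $\Iy$. We write $b$ for the number of boundaries. A \emph{run} is a maximal set of consecutive missing times. Its \emph{gap} is the component of $\R\setminus\Ix$ that contains it. The \emph{observed region} is the real line with the gaps of all runs removed.
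\end{definition}

A run has one boundary if it touches an end of the window, and two otherwise. \emph{Forecasting} is the case $\Ix=[N_x]$. There $b=1$ and the observed region is $(-\infty,N_x]$.

\begin{definition}[Basis and predictor, following \cite{lsy25}]\label{def:basis}
A \emph{basis} of order $n$ consists of polynomials $P_1,\dots,P_n$ with $\deg P_i=i-1$. We put
\begin{align*}
P:=[P_i(\tau)]\in\R^{N\times n},\qquad G:=M(\Iy)P,\qquad \wh F:=G\,(M(\Ix)P)^\dagger .
\end{align*}
We consider the predictor $\wh F$ only for $n\le N_x$, where the least-squares fit is unique.
\end{definition}

\begin{definition}[Distortion]\label{def:chi}
A measure $\mu$ on the observed region is \emph{admissible} if $\|\cdot\|_\mu$ is a norm on $\cP_{n-1}$. We write $G_\mu$ for the matrix $G$ of the $\mu$-orthonormal basis. For any basis, let $\Gamma_\mu:=[\int P_iP_j\,\d\mu]$. The \emph{distortion} of the basis is $\chi:=\inf_\mu\kappa(\Gamma_\mu)^{1/2}$, where $\mu$ ranges over admissible measures.
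\end{definition}

In forecasting, every basis orthonormal on the past has $\chi=1$. This includes the Legendre and Laguerre bases of \cite{gde20}. For other bases, the next lemma bounds $\chi$ by the condition number of $P$ and the noise gain of the predictor.

\begin{lemma}\label{lem:change}
For every basis and every admissible $\mu$,
\begin{align*}
\frac{s_i(G)}{s_1(G)}\le\kappa(\Gamma_\mu)^{1/2}\,\frac{s_i(G_\mu)}{s_1(G_\mu)} .
\end{align*}
If $n\le N_x$ and $\mu$ is the counting measure on $\Ix$, then $s_i(\wh F)=s_i(G_\mu)$ and $\kappa(\Gamma_\mu)\le\kappa(P)^2(1+\|\wh F\|^2)$.
\end{lemma}

\begin{proof}
We have $G=G_\mu R$ with $R^\top R=\Gamma_\mu$, which gives the first claim. For the counting measure, $A:=M(\Ix)P$ equals $QR$ with $Q^\top Q=I$, so $\wh F=G_\mu Q^\top$. Since $\wh FA=G$, we also have $\|Aw\|_2^2\le\|Pw\|_2^2\le(1+\|\wh F\|^2)\|Aw\|_2^2$ for all $w$.
\end{proof}

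\subsection{Sampling Algorithm}\label{sec:sampler}

The drift in \cite[Definition 4.2]{lsy25} is a multiple of $GG^\top(GG^\dagger x-y)=GG^\top(x-y)$. We normalize it as
\begin{align*}
V_y(x):=H(x-y),\qquad H:=GG^\top/\|G\|^2 .
\end{align*}
The full velocity in that paper also contains a term that does not depend on $y$. Its efficiency analysis omits this term, and so do we.

\begin{definition}[Samplers]\label{def:sampler}
Fix $y\in\R^{N_y}$ and let $x_0\sim\mathcal N(0,I_{N_y})$. A \emph{stable sampler} with $T$ steps returns
\begin{align*}
x_T=y+q(H)(x_0-y)+\zeta .
\end{align*}
Here $q\in\cP_T$ satisfies $q(0)=1$ and $|q|\le1$ on $[0,1]$, and the injected noise $\zeta$ is independent of $x_0$. A \emph{gradient sampler} is the case $q(\lambda)=\prod_{t=1}^T(1-\eta_t\lambda)$ with all $\eta_t\in[0,2]$.
\end{definition}

The iteration $x_t=x_{t-1}-\eta_tV_y(x_{t-1})+\text{noise}$ is a gradient sampler. With a constant step it is the gradient descent of \cite[Section 7]{lsy25}, written in the variable $x=Gw$. A constant step above $2$ diverges. Stable samplers also include Chebyshev acceleration.

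\section{An Area Law for Polynomial Bases}\label{sec:area}

Section~\ref{sec:run} treats one run. Section~\ref{sec:main1} gives the area law and its sharpness. Section~\ref{sec:main2} treats the smallest singular value.

\subsection{A Single Run}\label{sec:run}

Let $\mu$ be admissible, let $S$ be a run, and let $G_{\mu,S}$ consist of the rows of $G_\mu$ in $S$. If $\omega$ has degree $k<n$, its multiples have codimension $k$ in $\cP_{n-1}$. The Courant--Fischer theorem therefore gives
\begin{align}\label{eq:cf}
s_1(G_{\mu,S})=\max_{0\ne p\in\cP_{n-1}}\frac{\|p\|_S}{\|p\|_\mu},\qquad
s_{k+1}(G_{\mu,S})\le\max_{0\ne h\in\cP_{n-1-k}}\frac{\|\omega h\|_S}{\|\omega h\|_\mu}.
\end{align}
We will exchange $\omega$ for a polynomial that is no larger on the observed region and exponentially larger on $S$. The factor $h$ may have any degree. It cannot spoil the exchange, because it may be taken monotone or log-concave on the gap.

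\begin{lemma}[One boundary]\label{lem:end}
If the run $S$ has one boundary, then for all $k\ge0$,
\begin{align*}
s_{k+1}(G_{\mu,S})\le4\sqrt{2k+1}\;e^{-\gamma k}\,s_1(G_{\mu,S}).
\end{align*}
\end{lemma}

\begin{proof}
We may assume $1\le k<n$. After an affine change of variable, $S=\{1/m,2/m,\dots,1\}$ and $\mu$ is carried by $(-\infty,0]$. Take $\omega(x):=\mathsf T_k(2x-1)$, so that $|\omega|\le1$ on $S$. By Lemma~\ref{lem:move}, the second maximum in \eqref{eq:cf} is attained by some $h$ with nonnegative coefficients.

Lemma~\ref{lem:companion} gives $\omega^\sharp\in\cP_k$ with nonnegative coefficients, with $|\omega^\sharp|\le|\omega|$ on $(-\infty,0]$, and with $\omega^\sharp(1)\ge e^{\gamma k}/4$. We have
\begin{align*}
\|\omega^\sharp h\|_S^2
\ge\frac1m\|\omega^\sharp\|_S^2\,\|h\|_S^2
\ge\frac{\omega^\sharp(1)^2}{2k+1}\,\|h\|_S^2
\ge\frac{e^{2\gamma k}}{16(2k+1)}\,\|\omega h\|_S^2,
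\end{align*}
where the first step is Chebyshev's sum inequality for two nondecreasing sequences, the second step uses $\omega^\sharp(x)\ge x^k\omega^\sharp(1)$ on $[0,1]$, and the last step uses $|\omega|\le1$. Since $\|\omega^\sharp h\|_\mu\le\|\omega h\|_\mu$, the claim follows from \eqref{eq:cf}.
\end{proof}

For $k=17$ the factor is below $2^{-52}$. With Lemma~\ref{lem:change}, this gives the statement about double precision in Section~\ref{sec:intro}.

In an interior run, $h$ can concentrate anywhere, so we adapt $\omega$ to $h$ by a fixed point argument. The rate is exactly half as large.

\begin{lemma}[Two boundaries, informal version of Lemma~\ref{lem:formal:inner}]\label{lem:inner}
If the run $S$ has two boundaries, then $s_{k+1}(G_{\mu,S})\le C(k+1)^{3/2}e^{-\gamma k/2}\,s_1(G_{\mu,S})$ for all $k\ge0$.
\end{lemma}

\subsection{Main Theorem I: The Area Law}\label{sec:main1}

\begin{theorem}[Area law]\label{thm:area}
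For every mask with $b$ boundaries, every basis with distortion $\chi$, and every $\Lambda\ge1$,
\begin{align*}
D(G,\Lambda)\le b\,\Phi_+(\Lambda\chi^2).
\end{align*}
If $n\le N_x$, then also $D(\wh F,\Lambda)\le b\,\Phi_+(\Lambda)$, whatever the basis.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:change}, it suffices to prove $D(G_\mu,\Lambda)\le b\,\Phi_+(\Lambda)$ for every admissible $\mu$ and every $\Lambda\ge1$. The Eckart--Young theorem gives
\begin{align*}
\sum_i\min\{1,s_i(A)^2\}=\min_B\big(\rank B+\|A-B\|_F^2\big),
\end{align*}
so the left side is subadditive over blocks of rows. Apply this to $A=\sqrt\Lambda\,G_\mu/\|G_\mu\|$, with one block for each run. We have $\|G_{\mu,S}\|\le\|G_\mu\|$. By Lemmas~\ref{lem:end}, \ref{lem:inner} and~\ref{lem:sum}, a run with $j$ boundaries contributes at most $j\,\Phi_+(\Lambda)$. The values of $j$ add up to $b$.
\end{proof}

The bound is sharp in $b$, $\Lambda$ and $\chi$ at the same time.

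\begin{theorem}[Sharpness, informal version of Theorem~\ref{thm:formal:sharp}]\label{thm:sharp}
For all $b\ge1$, $\Lambda\ge2$ and $\chi_0\ge1$, there are a mask with $b$ boundaries and an orthogonal basis with $\chi\le\chi_0$ such that at least $b\,\Phi_-(\Lambda\chi_0^2)$ singular values of $G$ are $\|G\|/\sqrt\Lambda$ or larger.
\end{theorem}

\subsection{Main Theorem II: The Whole Horizon}\label{sec:main2}

The rate $e^\gamma\approx10.3$ is attained when the horizon is much longer than the number of directions. When all $N_y$ directions are required, the discreteness of time raises the rate.

\begin{theorem}[Informal version of Theorem~\ref{thm:formal:horizon}]\label{thm:horizon}
Consider forecasting with $N_y\ge2$. The infimum of $s_1(G_\mu)/s_{N_y}(G_\mu)$ over all windows, orders and admissible measures is $(2e^2)^{N_y}N_y^{O(1)}$. If $\mu$ must be carried by the sample times $\Ix$, the infimum is $18^{N_y}N_y^{O(1)}$.
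\end{theorem}

\section{Approximation}\label{sec:app}

An approximation theorem guarantees a field close to $V_y$. We show that accuracy $\epsilon$ certifies only logarithmically many directions of the target, however the field is used.

\begin{theorem}\label{thm:app}
Let $0<\epsilon\le1$. There are fields $\wt V_y$ with $\|\wt V_y(x)-V_y(x)\|_2\le\epsilon\|y\|_2$ for all $x$ and $y$, and with the following property. If $y\sim\mathcal N(0,I_{N_y})$, then the output $\wh y$ of any procedure that sees $y$ only through $\wt V_y$ satisfies
\begin{align*}
\E\|\wh y-y\|_2^2\ge N_y-b\,\Phi_+(\chi^2/\epsilon).
\end{align*}
\end{theorem}

\begin{proof}
Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue above $\epsilon$, and put $\wt V_y(x):=H(x-\Pi y)$. Then $\|H(I-\Pi)\|\le\epsilon$. The vector $(I-\Pi)y$ is independent of $\wh y$, so the error is at least $N_y-\rank\Pi$. Finally $\rank\Pi\le D(G,1/\epsilon)$, and Theorem~\ref{thm:area} applies.
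\end{proof}

\section{Generalization}\label{sec:gen}

The generalization bound of \cite[Section 6]{lsy25} rests on the predictor $\wh F$. We test it on a forecasting task with a bounded Lipschitz signal. The signal is piecewise linear with a period of $N_y$ samples, and its sampled values over one period are independent random signs. For a linear predictor $F$, define the excess risk
\begin{align*}
\mathcal R(F):=\E\|Ff_x-f_y\|_2^2-vN_y .
\end{align*}
Predicting zero has excess risk $N_y$. No order of polynomial does much better.

\begin{theorem}\label{thm:gen}
Let $N_y\le N_x$ and $0<v\le N$. Some linear predictor has excess risk at most $2vN_y^2/N_x$. In contrast, for every basis of order $n\le N_x$,
\begin{align*}
\mathcal R(\wh F)\ge N_y-\Phi_+(4N/v).
\end{align*}
\end{theorem}

\begin{proof}
Let $U\in\R^{N_x\times N_y}$ extend the last period of the signal to the past. Then
\begin{align*}
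\mathcal R(F)=\|FU-I\|_F^2+v\|F\|_F^2 .
\end{align*}
The matrix $U^\top U$ is diagonal, with entries between $N_x/(2N_y)$ and $N/N_y$. Taking $F=U^\dagger$ gives the first claim.

For the second claim we may assume $v\|\wh F\|^2\le N_y$. Lemmas~\ref{lem:change} and~\ref{lem:end} then give
\begin{align*}
s_{k+1}(\wh FU)\le4\sqrt{(2k+1)N/v}\;e^{-\gamma k}.
\end{align*}
Hence
\begin{align*}
\|\wh FU-I\|_F^2\ge\sum_{i=1}^{N_y}\big(1-s_i(\wh FU)\big)^2\ge N_y-\sum_i\min\{1,2s_i(\wh FU)\}\ge N_y-\Phi_+(4N/v),
\end{align*}
where the first step bounds the trace by the sum of the singular values, the second step uses $(1-s)^2\ge\max\{0,1-2s\}$, and the last step is Lemma~\ref{lem:sum}.
\end{proof}

\section{Efficiency}\label{sec:eff}

Section~\ref{sec:decrease} finds the best possible decrease of the error. Section~\ref{sec:steps} counts the steps needed for a complete forecast.

\subsection{Error Decrease}\label{sec:decrease}

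\begin{theorem}\label{thm:eff}
Put $a=1$ for gradient samplers and $a=2$ for stable samplers. For every mask, every basis, every target $y$, and every such sampler with $T\ge2$ steps,
\begin{align*}
\E\|x_T-y\|_2^2\ge N_y-b\,\Phi_+(4\chi^2T^a).
\end{align*}
Conversely, for all $b$ and $T\ge2$, there are a mask, a basis with $\chi=1$, and such a sampler with $\zeta=0$, whose error at $y=0$ is at most
\begin{align*}
N_y-b\Big(\frac{a\log T}{2\gamma}-C\log\log(T+3)\Big).
\end{align*}
\end{theorem}

\begin{proof}
Let $\lambda_1,\dots,\lambda_{N_y}$ be the eigenvalues of $H$. Since $x_0$ is centered and independent of $\zeta$, the error is at least $\sum_iq(\lambda_i)^2$, with equality when $y=\zeta=0$. On $[0,1]$ we have $|q'|\le2T^a$. This is the product rule for $a=1$ and Markov's inequality for $a=2$. Thus $1-q(\lambda)^2\le\min\{1,4T^a\lambda\}$, and the error is at least $N_y-D(G,4T^a)$. Now apply Theorem~\ref{thm:area}.

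For the converse, use Theorem~\ref{thm:sharp} with $\chi_0=1$ and $\Lambda=(T/\log T)^a$. For $a=1$, take $q=(1-\lambda)^T$. For $a=2$, take the Chebyshev polynomial of $[1/\Lambda,1]$ normalized by $q(0)=1$, whose modulus on that interval is at most $2e^{-2T/\sqrt\Lambda}$. In both cases $|q|\le1$ on $[0,1]$, and $q(\lambda_i)^2\le T^{-2}$ for at least $b\,\Phi_-(\Lambda)$ indices.
\end{proof}

This is consistent with fast decay of the gradient, which is the criterion in \cite[Theorem 7.7]{lsy25}. Indeed, for $y=\zeta=0$ and $\eta_t=1$,
\begin{align*}
\frac{\E\|G^\top x_T\|_2^2}{\|G\|^2}=\sum_i\lambda_i(1-\lambda_i)^{2T}\le\frac{D(G,T)}T .
\end{align*}
On a long horizon, the gradient therefore becomes small while almost all of the initial noise is still present.

\subsection{Steps for a Complete Forecast}\label{sec:steps}

The last result says that a fast sampler, a well-conditioned basis and a small generalization error cannot occur together.

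\begin{corollary}\label{cor:steps}
Consider forecasting with $N_y\ge2$, $v>0$, and any basis of order $n\le N_x$. For any signal, let $\mathcal E:=\E\|\wh Ff_x-f_y\|_2^2$. If a gradient sampler reaches $\E\|x_T-y\|_2^2\le1/2$ for some target $y$, then
\begin{align*}
T\cdot\kappa(P)^2\cdot\frac{\mathcal E}v\ \ge\ 324^{N_y}N_y^{-C}.
\end{align*}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:eff} gives $4T\lambda_{\min}(H)\ge1/2$, that is, $8T\ge s_1(G)^2/s_{N_y}(G)^2$. The noise alone gives $\mathcal E\ge v(1+\|\wh F\|^2)$. Combine these with Lemma~\ref{lem:change} for the counting measure and with Theorem~\ref{thm:horizon}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A polynomial basis orthonormal on the observed region carries at most about $\gamma^{-1}\log(1/\epsilon)$ directions across each boundary of the mask, and some bases carry that many. This limits the approximation, generalization and efficiency guarantees available to a polynomially regularized flow. To avoid the sampling bound on a long horizon, one must accept exponentially large distortion, leave the class of stable samplers, or change the drift. The second option includes preconditioning, and Theorem~\ref{thm:app} shows that it needs an exponentially accurate field in the worst case. Our constants are optimal when the measure may be chosen freely. We have not determined the constants for a fixed measure, such as the uniform one.

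\begin{thebibliography}{LLME26}

\bibitem[AS26]{as26} L. D. Abreu and M. Speckbacher. Optimal concentration in the Paley--Wiener space. arXiv:2607.19192, 2026.

\bibitem[Bec00]{bec00} B. Beckermann. The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. \emph{Numer. Math.}, 85:553--577, 2000.

\bibitem[BT17]{bt17} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.

\bibitem[BE95]{be95} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem[BLO19]{blo19} L. Bos, N. Levenberg, and J. Ortega-Cerd\`a. Optimal polynomial prediction measures and extremal polynomial growth. arXiv:1912.12462, 2019.

\bibitem[DT19]{dt19} L. Demanet and A. Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19:297--331, 2019.

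\bibitem[FM80]{fm80} S. D. Fisher and C. A. Micchelli. The $n$-width of sets of analytic functions. \emph{Duke Math. J.}, 47:789--801, 1980.

\bibitem[Gau83]{gau83} W. Gautschi. The condition of Vandermonde-like matrices involving orthogonal polynomials. \emph{Linear Algebra Appl.}, 52/53:293--300, 1983.

\bibitem[GHM26]{ghm26} L. Gomez, H. Huber, and A. Mayeli. Displacement structure and eigenvalue bounds for multiband prolate matrices. arXiv:2610.32082, 2026.

\bibitem[GDE+20]{gde20} A. Gu, T. Dao, S. Ermon, A. Rudra, and C. R\'e. HiPPO: Recurrent memory with optimal polynomial projections. In \emph{NeurIPS}, 2020.

\bibitem[HJA20]{hja20} J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

\bibitem[Kui23]{kui23} A. B. J. Kuijlaars. Extremal polynomials on the $n$-grid. arXiv:2301.01591, 2023.

\bibitem[LLME26]{llme26} S. H. Lim, S. Lin, M. W. Mahoney, and N. B. Erichson. Is flow matching just trajectory replay for sequential data? arXiv:2602.08318, 2026.

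\bibitem[LCB+23]{lcb23} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.

\bibitem[LSY25]{lsy25} J. Long, Z. Song, and C. Yang. Theoretical foundation of flow-based time series generation: Provable approximation, generalization, and efficiency. arXiv:2503.14076, 2025.

\bibitem[Mag50]{mag50} W. Magnus. On the spectrum of Hilbert's matrix. \emph{Amer. J. Math.}, 72:699--704, 1950.

\bibitem[Rak96]{rak96} E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sb. Math.}, 187:1213--1228, 1996.

\bibitem[RSSV21]{rssv21} K. Rasul, C. Seward, I. Schuster, and R. Vollgraf. Autoregressive denoising diffusion models for multivariate probabilistic time series forecasting. In \emph{ICML}, 2021.

\bibitem[ST97]{st97} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

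\bibitem[TSSE21]{tsse21} Y. Tashiro, J. Song, Y. Song, and S. Ermon. CSDI: Conditional score-based diffusion models for probabilistic time series imputation. In \emph{NeurIPS}, 2021.

\bibitem[Zho26]{zho26} Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\paragraph{Roadmap.} Section~\ref{app:basic} collects five elementary lemmas. Section~\ref{app:missing} proves the bound for interior runs, the sharpness theorem, and the theorem on the whole horizon.

\section{Basic Calculation}\label{app:basic}

\begin{lemma}[Moving roots]\label{lem:move}
Let $I$ be $(0,\infty)$ or a bounded open interval, and let $0\ne p\in\cP_k$. There is $\wt p\in\cP_k$, with only real roots and none in $I$, such that $\wt p\ge|p|$ on $I$ and $|\wt p|\le|p|$ on $\R\setminus I$. Moreover:
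\begin{itemize}
\item If $I=(0,\infty)$, then $\wt p$ has nonnegative coefficients.
\item If $I$ is bounded and $p$ has a root that is nonreal or lies in $I$, then $\wt p>|p|$ on $I$.
\end{itemize}
\end{lemma}

\begin{proof}
Replace the leading coefficient by its modulus, and treat each factor $x-z$ separately. For $I=(0,\infty)$, replace it by $x+|z|$. For bounded $I$ we may assume $I=(-1,1)$, and we replace
\begin{align*}
x-z=(1-z)\frac{1+x}2-(1+z)\frac{1-x}2\qquad\text{by}\qquad|1-z|\frac{1+x}2+|1+z|\frac{1-x}2 .
\end{align*}
The triangle inequality and its reverse give the two comparisons. In the bounded case, equality at a point of $I$ forces $z$ to be real with $|z|\ge1$.
\end{proof}

We will often use that a real-rooted polynomial has log-concave modulus on any interval free of its roots.

\begin{lemma}[Companion polynomial]\label{lem:companion}
Let $k\ge1$ and $\omega(x)=\alpha\prod_{i=1}^k(x-z_i)$, with $\alpha>0$ and all $z_i>0$. Put
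\begin{align*}
\omega^\pm(x):=\alpha\prod_{i=1}^k(\sqrt x\pm\sqrt{z_i})^2,\qquad\omega^\sharp:=\frac{\omega^++\omega^-}2 .
\end{align*}
Then we have:
\begin{enumerate}
\item $\omega^\sharp\in\cP_k$ has nonnegative coefficients, $|\omega^\sharp|\le|\omega|$ on $(-\infty,0]$, and $\omega^\sharp\ge\omega^+/2$ on $[0,\infty)$.
\item If $p\in\cP_k$ and $|p|\le|\omega|$ on $(-\infty,0]$, then $|p|\le\omega^+$ on $[0,\infty)$.
\item For $\omega(x)=\mathsf T_k(2x-1)$, we have $e^{\gamma k}/2\le\omega^+(1)\le e^{\gamma k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Part 1.} The function $\omega^\sharp$ is the even part of a polynomial in $\sqrt x$ with nonnegative coefficients. For $x\le0$ we have $|\omega^\pm(x)|=|\omega(x)|$, and for $x\ge0$ we have $\omega^-(x)\ge0$.

{\bf Part 2.} The function $p(w^2)/(\alpha\prod_i(w+\sqrt{z_i})^2)$ is bounded and analytic in the right half-plane. Its modulus is at most $1$ on the imaginary axis. Apply the maximum principle.

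{\bf Part 3.} Here $\alpha=2^{2k-1}$ and $\sqrt{z_i}=\cos\theta_i$, with $\theta_i=(2i-1)\pi/(4k)$. Hence
\begin{align*}
\log(2\omega^+(1))=\sum_{i=1}^k\varphi(\theta_i),\qquad\varphi(\theta):=4\log\Big(2\cos\frac\theta2\Big)=4\sum_{j\ge1}\frac{(-1)^{j-1}\cos j\theta}j .
\end{align*}
The series shows that the mean of $\varphi$ on $[0,\pi/2]$ is $\gamma$. On that interval $-2\le\varphi''\le0$. So the midpoint sum lies between $\gamma k$ and $\gamma k+\pi^2/(48k)$, and $\pi^2/48<\log2$.
\end{proof}

\begin{lemma}[An averaging measure]\label{lem:rho}
There is a symmetric probability measure $\rho$ on $[-1,1]$ such that
\begin{align*}
\log\big(1+\sqrt{1-z^2}\big)=\frac\gamma2+\int\log|z-u|\,\d\rho(u)\qquad\text{for all }z\in[-1,1].
\end{align*}
Moreover, $\int\log\dist(u,Z)\,\d\rho(u)\ge-\log k-C$ for every set $Z$ of $k$ real points.
\end{lemma}

\begin{proof}
For $t>1$, the balayage of $(\delta_t+\delta_{-t})/2$ onto $[-1,1]$ is the probability measure
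\begin{align*}
\d\rho_t(u)=\frac{t\sqrt{t^2-1}}{t^2-u^2}\,\frac{\d u}{\pi\sqrt{1-u^2}} .
\end{align*}
For $z\in[-1,1]$ it satisfies $\frac12\log(t^2-z^2)=\operatorname{arcosh}t+\int\log|z-u|\,\d\rho_t(u)$; see \cite[Section II.4]{st97}. Put $t=\sec\theta$, and let $\rho$ be the average of $\rho_t$ over $\theta\in(0,\pi/2)$. The identity follows from the standard integrals
\begin{align*}
\frac1\pi\int_0^{\pi/2}\log(\sec^2\theta-z^2)\,\d\theta=\log\big(1+\sqrt{1-z^2}\big),\qquad
\int_0^{\pi/2}\operatorname{arcosh}(\sec\theta)\,\d\theta=2\Cat .
\end{align*}

The density of $\rho$ is $2\operatorname{artanh}(u)/(\pi^2u\sqrt{1-u^2})$, which lies in $L^{3/2}$. By H\"older's inequality,
\begin{align*}
\rho\{u:k\dist(u,Z)<e^{-s}\}\le Ce^{-s/3}.
\end{align*}
Integrating over $s>0$ gives the second claim.
\end{proof}

\begin{lemma}[Choosing a measure]\label{lem:design}
If the following conditions hold:
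\begin{itemize}
\item $E\subset\R$ is infinite, and $\omega$ has degree $k$ and no root in the closure of $E$.
\item $\|\cdot\|_*$ is a norm on $\cP_k$ with $A^{-1}\sup_E|p/\omega|\le\|p\|_*\le B\sup_E|p/\omega|$ for all $p\in\cP_k$.
\end{itemize}
Then some measure $\mu$ with $k+1$ atoms in $E$ satisfies $\|p\|_\mu\le\|p\|_*\le2(k+1)AB\,\|p\|_\mu$ on $\cP_k$.
\end{lemma}

\begin{proof}
We use near-Fekete points. Choose $t_0,\dots,t_k\in E$ so that $|\det[t_j^i/\omega(t_j)]_{i,j=0}^k|$ is at least half of its supremum, which is finite and positive. By Cramer's rule, $\sup_E|p/\omega|\le2\sum_j|p(t_j)/\omega(t_j)|$. Give $t_j$ the mass $1/((k+1)A^2\omega(t_j)^2)$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:sum}
Fix $C_1>0$. If $C_0$ is large enough, then for $j\in\{1,2\}$ and $x\ge1$,
\begin{align*}
\sum_{k\ge0}\min\big\{1,\ C_1\sqrt x\,(k+1)^{3/2}e^{-\gamma k/j}\big\}\le j\,\Phi_+(x).
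\end{align*}
The same bound holds when each term is squared.
\end{lemma}

\begin{proof}
Let $k_0:=\lceil\frac j{2\gamma}(\log x+3\log\log(x+3))\rceil$. The first $k_0$ terms are at most $1$ each. The others add up to $O(\sqrt x\,(k_0+1)^{3/2}e^{-\gamma k_0/j})=O(1)$. Squaring does not increase any term.
\end{proof}

\section{Missing Proofs}\label{app:missing}

\subsection{Runs with Two Boundaries}

\begin{lemma}[Formal version of Lemma~\ref{lem:inner}]\label{lem:formal:inner}
If the following conditions hold:
\begin{itemize}
\item After a translation, $S=[m]$ and $\mu$ has no mass in $(0,m+1)$.
\item $\|\cdot\|_\mu$ is a norm on $\cP_{n-1}$.
\end{itemize}
Then $s_{k+1}(G_{\mu,S})\le C(k+1)^{3/2}e^{-\gamma k/2}\,s_1(G_{\mu,S})$ for all $k\ge0$.
\end{lemma}

\begin{proof}
We may assume $1\le k<\min\{m,n\}$.

{\bf Step 1: a fixed point.} Let $\mathcal Z:=\{z:1\le z_1\le\dots\le z_k\le m\}$ and $\omega_z:=\prod_i(x-z_i)$. Consider the maximizers of $\|\omega_zh\|_S/\|\omega_zh\|_\mu$ over $h\in\cP_{n-1-k}$. Since $k<m$, the polynomial $\omega_z$ does not vanish on all of $S$. By the strict part of Lemma~\ref{lem:move}, every maximizer has only real roots, and none in $(0,m+1)$.

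The maximizers, together with $0$, form an eigenspace. No nonzero element of it vanishes at $1$, so it is a line. The maximizer $h_z$ with $h_z(1)=1$ therefore depends continuously on $z$. It is positive and log-concave on $(0,m+1)$.

By Chebyshev's alternation theorem, a unique monic $\omega$ of degree $k$ minimizes $\max_S|\omega h_z|$. The product $\omega h_z$ attains this maximum with alternating signs at $k+1$ points of $S$. Hence the ordered roots of $\omega$ form a point of $\mathcal Z$. By uniqueness and compactness, this point is continuous in $z$.

Brouwer's theorem gives a fixed point. We obtain a pair $(\omega,h)$ such that $h$ is the maximizer in \eqref{eq:cf} for $\omega$, and $\omega h$ alternates at integers $x_0<\dots<x_k$.

{\bf Step 2: the size of $\omega h$.} Put $L:=x_k-x_0\ge k$. Let $u$ be the affine coordinate that sends $x_0$ and $x_k$ to $-1$ and $1$. Rescale $\omega$ so that $\omega=\prod_i(u-z_i)$, where $Z=\{z_1<\dots<z_k\}$ now lists its roots in this coordinate. Rescale $h$ so that $\max_S|\omega h|=1$.

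Let $\wh h$ agree with $h$ on $S$ and be log-linear between consecutive integers. It is log-concave. Between $x_{i-1}$ and $x_i$, the function $|\omega\wh h|/|u-z_i|$ is log-concave, and it is at least $1/2$ at both ends. Thus
\begin{align}\label{eq:arch}
|\omega\wh h|\ge\tfrac12\dist(u,Z)\qquad\text{for }|u|\le1 .
\end{align}

Next we bound the tails. Let $r\in(0,L)$ be the distance from $x_k$ to the last root, measured in $x$. The function $|\omega h|(x_k+j)/(r+j)$ is log-concave for $0\le j\le m-x_k$. It equals $1/r$ at $j=0$ and is at most $1/(r+1)$ at $j=1$. So for $1\le j\le m-x_k$,
\begin{align*}
|\omega h|(x_k+j)\le\frac{r+j}{r+1}\Big(\frac r{r+1}\Big)^{j-1}\le\Big(1+\frac{j-1}{r+1}\Big)e^{-(j-1)/(r+1)} .
\end{align*}
These terms add up to at most $2r+3$. The left tail is the same. As $|\omega h|\le1$ on $S$, we obtain
\begin{align}\label{eq:small}
\|\omega h\|_S^2\le CL .
\end{align}

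{\bf Step 3: the exchange.} Define a polynomial of degree at most $k$ by
\begin{align*}
\psi(u):=\frac12\sum_\pm\prod_{i=1}^k\Big(1-z_iu\pm\sqrt{1-z_i^2}\sqrt{1-u^2}\Big).
\end{align*}
For $|u|\ge1$, the $i$th factor has modulus $|u-z_i|$. So $|\psi|\le|\omega|$ there, with equality at $u=\pm1$. Let $\phi:=\wt\psi$ be given by Lemma~\ref{lem:move} on $(-1,1)$. Then $\|\phi h\|_\mu\le\|\omega h\|_\mu$. At $u=0$ we have
\begin{align*}
\log(2\phi\wh h)(0)
&\ge\sum_{i=1}^k\log\Big(1+\sqrt{1-z_i^2}\Big)+\log\wh h(0)\\
&\ge\frac{\gamma k}2+\int\log|\omega\wh h|\,\d\rho\\
&\ge\frac{\gamma k}2-\log k-C,
\end{align*}
where the first step keeps one of the two nonnegative terms of $\psi(0)$, the second step uses Lemma~\ref{lem:rho} and Jensen's inequality for the concave function $\log\wh h$, and the last step uses \eqref{eq:arch} and Lemma~\ref{lem:rho} again.

So $\phi\wh h$ is at least $K:=ce^{\gamma k/2}/k$ at $u=0$, where we take $c\le1$. It is also log-concave on $[-1,1]$, and at least $1$ at $u=\pm1$. Hence
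\begin{align*}
\phi\wh h\ge K^{1-|u|}\ge e^{-\gamma/2}K\qquad\text{for }|u|\le1/k .
\end{align*}
This range has length $L/k\ge1$ in the variable $x$, so it contains at least $L/(2k)$ points of $S$. Therefore $\|\phi h\|_S^2\ge cLe^{\gamma k}/k^3$. By \eqref{eq:cf} and \eqref{eq:small},
\begin{align*}
\frac{s_{k+1}(G_{\mu,S})}{s_1(G_{\mu,S})}\le\frac{\|\omega h\|_S}{\|\phi h\|_S}\le Ck^{3/2}e^{-\gamma k/2},
\end{align*}
as claimed.
\end{proof}

\subsection{Sharpness}

\begin{theorem}[Formal version of Theorem~\ref{thm:sharp}]\label{thm:formal:sharp}
Let $b\ge1$, $\Lambda\ge2$ and $\chi_0\ge1$. There are a mask and a basis with the following properties:
\begin{itemize}
\item The mask has $b$ boundaries, and $N_x/N_y$ is as large as we wish. For $b=1$ it is a forecasting mask.
\item The basis is orthonormal for a measure on $[N]$, and $\chi\le\chi_0$.
\item At least $b\,\Phi_-(\Lambda\chi_0^2)$ singular values of $G$ are $\|G\|/\sqrt\Lambda$ or larger.
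\end{itemize}
\end{theorem}

\begin{proof}
Fix an integer $r\ge2$ and put $K:=16r^2e^{\gamma r}$.

{\bf Step 1: two local models.} We use two classical facts about $p\in\cP_k$ on an interval of length at least $1$. The maximum of $|p|$ there is at most $k+1$ times its $L^2$ norm. Outside the interval, $|p|$ is at most that maximum times the modulus of the Chebyshev polynomial of the interval. So Lemma~\ref{lem:design} applies with $A=k+1$ in both cases below.

For the \emph{end model}, take $k=r-1$, the norm of $L^2[0,1]$, and $\omega=\mathsf T_k(2x-1)$. Let $E$ be the negative rationals. Parts 2 and 3 of Lemma~\ref{lem:companion} give $B=e^{\gamma k}$.

For the \emph{interior model}, take $k=2r-1$, the norm of $L^2[-1,1]$, and $\omega=\mathsf T_k(u)$. Let $E$ be the rationals outside $[-1,1]$. Suppose $|p|\le|\mathsf T_k|$ on $E$. Then $p(u)^2+p(-u)^2$ is a polynomial of degree at most $k$ in $x=1-u^2$. For $x\le0$ it is at most $2\mathsf T_k(u)^2\le2|\mathsf T_k(2x-1)|$. Lemma~\ref{lem:companion} gives $p^2\le2e^{\gamma k}$ on $[-1,1]$, so we can take $B=2e^{\gamma k/2}$.

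Each model thus has a measure with $\|p\|_\mu\le\|p\|_{L^2}\le K\|p\|_\mu$. It has $r$ atoms in the end model and $2r$ atoms in the interior model.

{\bf Step 2: gluing.} Take $\lfloor b/2\rfloor$ interior models, followed by one end model if $b$ is odd. Let model $i$ have $n_i$ atoms. Place it by the map $u\mapsto i+\delta_iu$, and multiply its masses by $\delta_i$. Here $\delta_i=\delta$ for an interior model and $\delta_i=\delta^2$ for the end model, so that $\delta_i^{n_i}=\delta^{2r}$ for all $i$. Let $\mu$ be the sum of these measures, let $\Sigma$ be the union of the placed intervals, and let $n=br$ be the number of atoms.

The Lagrange polynomials $\ell_t$ of the atoms, divided by $\mu(\{t\})^{1/2}$, are $\mu$-orthonormal. Let $t$ be an atom of model $i$, and let $\delta\to0$. Constants in this step may depend on the models and on $b$. On interval $i$, in its own coordinate, $\ell_t$ tends uniformly to the Lagrange polynomial of the model. On interval $j\ne i$,
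\begin{align*}
|\ell_t|=O\big(\delta_j^{n_j}/\delta_i^{n_i-1}\big)=O(\delta_i),
\end{align*}
so the normalized polynomial has $L^2$ norm $O(\sqrt{\delta_i\delta_j})$ there. The Gram matrix of these polynomials in $L^2(\Sigma)$ therefore tends to a block diagonal matrix with eigenvalues in $[1,K^2]$. Fix a small rational $\delta$.

{\bf Step 3: passing to the grid.} Dilate by a large integer that makes all atoms and all endpoints of $\Sigma$ integers. Let $\Iy$ be the set of integers in the dilated $\Sigma$. For odd $b$, end the window at the last point of $\Iy$. For even $b$, end it to the right of $\Iy$ and of all atoms. Start it as far to the left as we wish.

This mask has $b$ boundaries, and all atoms lie in $\Ix$. Riemann sums converge to integrals as the dilation grows. So we can arrange that $s_1(G_\mu)\le2Ks_n(G_\mu)$.

{\bf Step 4: using the distortion.} Write $s_i=s_i(G_\mu)$. Add the mass $\alpha:=(\chi_0^2-1)/s_1^2$ at each missing time, and take the orthonormal basis of the new measure. Its matrix $\Gamma_\mu$ has eigenvalues $1/(1+\alpha s_i^2)$, so $\chi\le\chi_0$. Its matrix $G$ has squared singular values $s_i^2/(1+\alpha s_i^2)$. Hence
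\begin{align*}
\frac{s_1(G)^2}{s_n(G)^2}=\frac{s_1^2/s_n^2+\chi_0^2-1}{\chi_0^2}\le\frac{4K^2}{\chi_0^2}+1 .
\end{align*}
Choose the largest $r\ge2$ with $8K^2\le\Lambda\chi_0^2$. Then this ratio is at most $\Lambda$, and $r\ge\Phi_-(\Lambda\chi_0^2)$. If there is no such $r$, then $\Phi_-(\Lambda\chi_0^2)\le0$ for large $C_0$, and the construction with $r=2$ suffices.
\end{proof}

\subsection{The Whole Horizon}

Put $m:=N_y\ge2$, and translate time so that $\Iy=[m]$. Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials of $[m]$. For an infinite set $E\subset(-\infty,0]$, define
\begin{align*}
R(E):=\sup\{|p(m)|:\ p\in\cP_{m-1},\ |p|\le|\ell_m|\text{ on }E\}.
\end{align*}

\begin{theorem}[Formal version of Theorem~\ref{thm:horizon}]\label{thm:formal:horizon}
With this notation, we have:
\begin{enumerate}
\item For every order $n$ and every admissible $\mu$ carried by $E$,
\begin{align*}
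s_1(G_\mu)\ge m^{-1}2^{m-1}R(E)\,s_m(G_\mu).
\end{align*}
\item For $n=m$, some $\mu$ with $m$ atoms in $E$ has $s_1(G_\mu)\le m^{5/2}2^mR(E)\,s_m(G_\mu)$.
\item $R((-\infty,0])=e^{2m}m^{O(1)}$.
\item $R(\{0,-1,-2,\dots\})=9^mm^{O(1)}$.
\end{enumerate}
\end{theorem}

Part 4 needs an explicit constrained equilibrium measure. We describe it in the lag variable $t=-x$.

\begin{lemma}\label{lem:nu}
Let $a:=\sqrt{m/3}$. Let $\nu$ be the measure on $[0,\infty)$ with density $1$ on $[0,a^2]$, and with density
\begin{align*}
\frac2\pi\Big(2\arctan\frac ay-\arctan\frac{2a}y\Big)\qquad\text{at }t=a^2+y^2,\ y>0 .
\end{align*}
Put $U(t):=\int\log|t-\tau|\,\d\nu(\tau)$ and $W(t):=U(t)-\int_0^m\log|t+s|\,\d s$. Then we have:
\begin{itemize}
\item $\nu$ has mass $m$, its density lies in $(0,1]$, and $\nu([a^2+y^2,\infty))\le3a^3/y$.
\item $W=0$ on $[a^2,\infty)$, $W\ge0$ on $[0,a^2]$, and $W(-m)=m\log9$.
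\end{itemize}
\end{lemma}

\begin{proof}
For $w>0$ we have $0<2\arctan w-\arctan2w\le\min\{\pi/2,\,2w^3\}$. This gives the bounds on the density and on the tail.

Use the coordinate $X=a^2-t$. The interval $-m\le t\le0$ becomes $[a^2,4a^2]$. For $s>0$, let $\beta_s$ be the law of $-sY^2$, where $Y$ is standard Cauchy. Its density at $X=-y^2$ is $\sqrt s/(\pi y(s+y^2))$. The Poisson formula for a half-plane gives
\begin{align*}
\int\log|X-X'|\,\d\beta_s(X')-\log|X-s|=
\begin{cases}
0,&X\le0,\\[2pt]
\log\dfrac{w+\sqrt s}{|w-\sqrt s|},&X=w^2,\ w>0 .
\end{cases}
\end{align*}
Differentiation in $z$ verifies the two identities
\begin{align}
\int_0^{z^2}\frac{\sqrt s}{s+y^2}\,\d s&=2z-2y\arctan\frac zy,\label{eq:int1}\\
\int_0^{z^2}\log\frac{w+\sqrt s}{|w-\sqrt s|}\,\d s&=2zw+(z^2-w^2)\log\frac{z+w}{|z-w|}.\label{eq:int2}
\end{align}
By \eqref{eq:int1}, the part of $\nu$ on $X<0$ equals $\big(\int_{a^2}^{4a^2}-\int_0^{a^2}\big)\beta_s\,\d s$. It has mass $2a^2$, so $\nu$ has mass $3a^2=m$. It also follows that $W=0$ for $X\le0$. For $X=w^2$, \eqref{eq:int2} gives
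\begin{align*}
W=(4a^2-w^2)\log\frac{2a+w}{|2a-w|}-2(a^2-w^2)\log\frac{a+w}{|a-w|}.
\end{align*}
At $w=2a$ this is $6a^2\log3=m\log9$. For $0<w\le a$ it equals $2aw\,(\psi(\frac w{2a})-\psi(\frac wa))$, where
\begin{align*}
\psi(u):=\frac{1-u^2}u\log\frac{1+u}{1-u}=2-\sum_{j\ge1}\frac{4u^{2j}}{4j^2-1}.
\end{align*}
Since $\psi$ decreases on $(0,1]$, we get $W\ge0$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal:horizon}]
For $x\le0$ and $s\in[m]$,
\begin{align}\label{eq:lagrange}
|\ell_s(x)|=\binom{m-1}{s-1}\frac{m-x}{s-x}\,|\ell_m(x)|,\qquad1\le\frac{m-x}{s-x}\le m .
\end{align}

{\bf Proof of Part 1.} We may assume $n\ge m$. Choose $s$ with $\binom{m-1}{s-1}\ge2^{m-1}/m$, and use \eqref{eq:cf} with $\omega=\ell_s$. By Lemma~\ref{lem:move}, some $h$ with nonnegative coefficients satisfies $s_m(G_\mu)\le h(s)/\|\ell_sh\|_\mu$.

Let $p$ be feasible for $R(E)$, and put $\phi:=\binom{m-1}{s-1}p$. By \eqref{eq:lagrange}, $|\phi|\le|\ell_s|$ on $E$. Since $h(m)\ge h(s)$,
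\begin{align*}
s_1(G_\mu)\ge\frac{|\phi(m)|\,h(m)}{\|\ell_sh\|_\mu}\ge|\phi(m)|\,s_m(G_\mu).
\end{align*}
Take the supremum over $p$.

{\bf Proof of Part 2.} Apply Lemma~\ref{lem:design} with $\omega=\ell_m$ and the norm $\|\cdot\|_{[m]}$. Lagrange interpolation and \eqref{eq:lagrange} give $A=m2^{m-1}$. If $|p|\le|\ell_m|$ on $E$, then Lemma~\ref{lem:move} gives $|p(s)|\le\wt p(s)\le\wt p(m)\le R(E)$ for $s\in[m]$. So we can take $B=\sqrt m\,R(E)$.

{\bf Proof of Part 3.} By Lemma~\ref{lem:companion}, $R((-\infty,0])$ is within a factor $2$ of
\begin{align*}
\ell_m^+(m)=\prod_{s=1}^{m-1}\frac{\sqrt m+\sqrt s}{\sqrt m-\sqrt s}.
\end{align*}
The factors increase with $s$. So the logarithm of the product differs by $O(\log m)$ from the integral \eqref{eq:int2} with $z=w=\sqrt m$, which equals $2m$.

{\bf Proof of Part 4.} Let $\nu$, $U$ and $W$ be as in Lemma~\ref{lem:nu}. For $0\le i\le m-1$, define $\tau_i\ge0$ by $\nu([0,\tau_i])=i$, and put $\tau_m:=\infty$. Then
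\begin{align*}
\tau_{i+1}-\tau_i\ge1,\qquad\tau_i=i\ \text{ for }i\le m/3,\qquad\tau_{m-1}\le a^2+9a^6\le m^3 .
\end{align*}
The $m$ \emph{cells} $[\tau_i,\tau_{i+1})$ have mass $1$ each. For $-m\le t\le m^3$, each cell contributes $O(\log m)$ to $U(t)$ in absolute value, by the bounds on the density and the tail. Put $\lambda:=\int_0^m\log s\,\d s$. Comparing sums with integrals gives
\begin{align}\label{eq:potential}
\log|\ell_m(-t)|=U(t)-W(t)-\lambda+O(\log m)\qquad\text{for }0\le t\le m^3 .
\end{align}
We also have $U(-m)=\lambda+m\log9$.

\emph{Lower bound.} Let $Q(t):=\prod_{i=0}^{m-2}(t-\tau_i)$. We claim that
\begin{align}\label{eq:feasible}
|Q(t)|\le m^Ce^\lambda|\ell_m(-t)|\qquad\text{for all integers }t\ge0 .
\end{align}
For $t\le m/3$ the left side is zero. For $t\ge m^3$ it is at most $t^{m-1}\le(m-1)!\,|\ell_m(-t)|$, which suffices by Stirling's formula.

For the remaining $t$, assign to each $\tau_i$ with $1\le i\le m-2$ the adjacent cell on the side away from $t$. These cells are distinct, and $\log|t-\tau_i|$ is at most the contribution of its cell to $U(t)$. Only two cells and the root $\tau_0$ are left over. So $\log|Q(t)|\le U(t)+O(\log m)$. As $W(t)=0$, \eqref{eq:potential} gives \eqref{eq:feasible}.

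At $t=-m$, assign to each such $\tau_i$ the cell on its left. This gives $\log|Q(-m)|\ge U(-m)-O(\log m)$. The polynomial $p(x)=m^{-C}e^{-\lambda}Q(-x)$ is therefore feasible, and $\log|p(m)|\ge m\log9-O(\log m)$.

\emph{Upper bound.} The integers $t_i:=\lfloor\tau_i\rfloor$, for $0\le i\le m-1$, are distinct. For $j\ne i$,
\begin{align*}
|t_i-t_j|\ge\lfloor|\tau_i-\tau_j|\rfloor\ge\frac{|i-j|}{|i-j|+1}\,|\tau_i-\tau_j| .
\end{align*}
The product of these fractions over $j\ne i$ is at least $m^{-2}$. Now assign to each $\tau_j$ with $j\ne i$ the adjacent cell on the side towards $\tau_i$. This uses every cell except the last, so
\begin{align*}
\sum_{j\ne i}\log|t_i-t_j|\ge U(\tau_i)-O(\log m).
\end{align*}
Assigning to each $\tau_j$ the cell on its right gives $\sum_{j\ne i}\log(m+t_j)\le U(-m)$. Finally, \eqref{eq:potential} and $W\ge0$ give
\begin{align*}
|\ell_m(-t_i)|\le|\ell_m(-\tau_i)|\le m^Ce^{U(\tau_i)-\lambda}.
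\end{align*}
For every feasible $p$, Lagrange interpolation at the points $-t_i$ now yields
\begin{align*}
|p(m)|\le\sum_{i=0}^{m-1}|\ell_m(-t_i)|\prod_{j\ne i}\frac{m+t_j}{|t_i-t_j|}\le m^{C}e^{U(-m)-\lambda}=m^C\,9^m .
\end{align*}
This completes the proof.
\end{proof}

\end{document}
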